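\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\mcS}{\mathcal S}
\newcommand{\mcR}{\mathcal R}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\sS}{\mathsf S}
\newcommand{\sC}{\mathsf C}
\newcommand{\sU}{\mathsf U}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[Minimal time between steady states of the GBHE]{The minimal time between nearby steady states of the generalized Burgers--Huxley equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

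\begin{abstract}
We ask how fast the one-dimensional generalized Burgers--Huxley equation with exponent $\delta$ can be driven exactly from one steady state to another by an interior control of unrestricted size. Let the two states range over a bounded set. Suppose that outside the control region they differ only on one interval, of length $\ell$, and that their slopes at its Dirichlet end differ by $\eta$. We prove that, as $\eta\to0$, the minimal time satisfies
\[
\frac{\Gamma(1/4)^4}{8\pi^3}\,\frac{\ell^2}{T_{\min}}
=\log\frac1\eta+\Big(\frac32+\frac1\delta\Big)\log\log\frac1\eta+O(1).
\]
If they differ on both uncontrolled intervals, the slower one decides. For short times above this threshold, we also find, up to constant factors, the least $H_0^1$ error with which an exact transition can track a bounded path of steady states whose boundary slopes do not overshoot. The proof shows that the nonlinearity acts only in a thin layer next to the control region, where it limits the amplitude.

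\medskip
\noindent\textit{Keywords.} Generalized Burgers--Huxley equation; Minimal time; Steady states; Tracking error; Keller--Osserman estimate; Sideways Cauchy problem

\noindent\textit{2020 Mathematics Subject Classification.} 93B05, 93C20, 35K57, 30D15
\end{abstract}
\maketitle

\section{Introduction}
Diffusion, nonlinear transport and reaction are combined in the generalized Burgers--Huxley equation (GBHE)
\begin{equation}\label{gbhe}
u_t=u_{xx}-\alpha u^\delta u_x+F(u),\qquad F(u):=\beta u(1-u^\delta)(u^\delta-\gamma),
\end{equation}
where $\alpha,\beta,\gamma>0$ and $\delta$ is a positive integer. For $\delta=1$, its limiting cases are the viscous Burgers equation ($\beta=0$) and the Huxley equation ($\alpha=0$). The feature that matters here is a scaling balance: the terms $u_{xx}$, $u^\delta u_x$ and $u^{2\delta+1}$ have the same size when $u$ has amplitude $h^{-1/\delta}$ and varies over a distance $h$.

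Coron and Tr\'elat \cite{CT} showed that a one-dimensional semilinear heat equation can be moved, in large time, between steady states joined by a path of steady states. Patel, Biswas and Bapu \cite{PBB} adapted this quasi-static method to the system
\begin{equation}\label{sys}
\begin{cases}
u_t=u_{xx}-\alpha u^\delta u_x+F(u)+\chi_\omega f&\text{in }(0,T)\times(0,1),\\
u(t,0)=u(t,1)=0,&t\in(0,T),
\end{cases}
\end{equation}
where $\omega=(b,c)$ and $0<b<c<1$. They proved that, for large $T$, a path of steady states can be followed with an error $O(1/T)$ in $H_0^1(0,1)$. They also proved a control-independent bound on the state away from $\omega$, which excludes approximate controllability but is satisfied by every steady state.

We ask what happens when these two phenomena meet. If the path is traversed faster and faster, how does the best tracking error grow, and at what speed does the absorption make the transition impossible?

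It is known that absorption can force a positive control time. See Ani\c ta and Tataru \cite{AT} for null controllability, and Coron \cite[Remark 3]{Co} for a lower bound on the time needed to reach a steady state of $y_t=y_{xx}-y^3$. With the opposite sign of the cubic term there is no such restriction, by a recent theorem of L\"u and Wang \cite{LW}. Positive minimal times also arise from constraints on the state or the control \cite{LTZ,PTZ}. For steady states at a small distance $\eta$, Gaussian bounds and local controllability with cost $e^{C/T}$ (see \cite{FI}) point to a time of order $1/\log(1/\eta)$, with different constants above and below. We know of no earlier work that identifies the constant for an equation with superlinear absorption, or that detects the nonlinearity in the next term.

For the linear heat equation on an interval of length $\ell$, the cost of fast null controls behaves like $\exp(K\ell^2/T)$. Upper bounds for $K$ are due, among others, to Miller \cite{Mi} and Tenenbaum and Tucsnak \cite{TT}, and the lower bound $1/2$ is due to Lissy \cite{Li}. Dard\'e and Ervedoza \cite{DE} obtained the upper bound $0.6966\ldots$ by a Phragm\'en--Lindel\"of argument. This is the numerical value of the constant
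\[
\kappa:=\frac{\Gamma(1/4)^4}{8\pi^3}
\]
that appears below, and we claim no novelty for the exponential rate in the linear problem. The linear theory does not answer our question, because the controls in \eqref{sys} are unconstrained and the fastest solutions are large.

\begin{dfn}[Steady states and transitions]
As in \cite{PBB}, $\mcS$ is the set of $v\in C^2([0,1])$ with $v(0)=v(1)=0$ and $v''-\alpha v^\delta v'+F(v)=0$ on $(0,b)\cup(c,1)$. Put $\mcS_R:=\{v\in\mcS:\|v\|_{C^2}\le R\}$. A \emph{transition} from $u_0\in\mcS$ to $u_1\in\mcS$ in time $T$ is a function
\[
u\in L^2(0,T;H^2\cap H^1_0(0,1))\cap H^1(0,T;L^2(0,1))
\]
that solves \eqref{sys} for some $f\in L^2((0,T)\times(0,1))$ and satisfies $u(0)=u_0$, $u(T)=u_1$. The infimum of such $T$ is denoted by $T_{\min}(u_0,u_1)$.
\end{dfn}

Outside $\omega$, a steady state is determined by its slopes at $0$ and $1$. We set
\[
\ell_0:=b,\qquad \ell_1:=1-c,\qquad \eta_j:=|u_1'(j)-u_0'(j)|,\qquad
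\Lambda(T):=\sum_{j=0}^1\eta_j\,e^{\kappa\ell_j^2/T}.
\]
Our first result determines, up to a constant factor, how far one can move in a short time.

\begin{thm}\label{main}
Let $R>0$. There are $T_0,C_1,C_2>0$, depending only on $R$ and on $\alpha,\beta,\gamma,\delta,b,c$, such that the following holds for $u_0,u_1\in\mcS_R$ and $0<T\le T_0$.
\begin{itemize}
\item[(i)] If $\Lambda(T)\le C_1T^{-\frac32-\frac1\delta}$, there is a transition from $u_0$ to $u_1$ in time $T$.
\item[(ii)] If $\Lambda(T)>C_2T^{-\frac32-\frac1\delta}$, there is none.
\end{itemize}
\end{thm}

\begin{cor}\label{time}
Uniformly for $u_0,u_1\in\mcS_R$, as $0<\eta_0+\eta_1\to0$,
\begin{equation}\label{law}
\frac{\kappa}{T_{\min}(u_0,u_1)}=\min_{j:\ \eta_j\ne0}\ \frac1{\ell_j^2}
\left[\log\frac1{\eta_j}+\Big(\frac32+\frac1\delta\Big)\log\log\frac1{\eta_j}\right]+O(1).
\end{equation}
\end{cor}

\begin{remark}
The first term in \eqref{law} does not see the nonlinearity, and the second sees only its degree. The parameters $\alpha,\beta,\gamma$, the direction of the convection and the stability of the two states affect only the remainder.
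\end{remark}

For the tracking problem, we call $\overline u\in C^1([0,1];C^2([0,1]))$ a \emph{direct path} in $\mcS_R$ from $u_0$ to $u_1$ if it takes values in $\mcS_R$, has these endpoints, and $\overline u_x(\tau,j)$ stays between $u_0'(j)$ and $u_1'(j)$ for $j=0,1$. When $\eta_0$ and $\eta_1$ are small, a direct path in $\mcS_{R+1}$ is obtained by interpolating the slopes, solving the stationary equation and extending to $\omega$. The best tracking error is
\[
\mathcal E(T):=\inf_u\ \sup_{0\le t\le T}\|u(t)-\overline u(t/T)\|_{H^1_0(0,1)},
\]
where $u$ runs over the transitions from $u_0$ to $u_1$ in time $T$.

\begin{thm}\label{track}
The constants in Theorem~\ref{main} can be chosen so that, for every direct path in $\mcS_R$ and every $T\le T_0$ with $\Lambda(T)\le C_1T^{-\frac32-\frac1\delta}$,
\[
C_3^{-1}\,T\Lambda(T)\le\mathcal E(T)\le C_3\,T\Lambda(T).
\]
Here $C_3$ depends only on $R$ and on $\alpha,\beta,\gamma,\delta,b,c$.
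\end{thm}

Thus the tracking error grows like $T\Lambda(T)$ until it reaches the order $T^{-\frac12-\frac1\delta}$. A further constant factor in $\Lambda(T)$ makes the transition impossible.

To prove these results, we regard $x$ as the evolution variable and the slope $u_x(\cdot,0)$ as the datum, following \cite{GL,LMR,LR}. The Gevrey estimates usually employed there lose a fixed proportion of the interval. We can afford to lose only a length $O(T)$. We therefore use norms modelled on Sj\"ostrand's algebra \cite{Sj}, weighted by the exact rate at which each time frequency decays in space. This weight is strictly subadditive, a property familiar from the theory of Gevrey algebras \cite{BRS}. As a result, the nonlinear terms are negligible outside a layer of width $O(T)$ next to $\omega$. At the edge of this layer, a Keller--Osserman barrier \cite{Ke,Os} bounds the amplitude by $CT^{-1/\delta}$. The remaining factor $T^{-3/2}e^{-\kappa\ell_j^2/T}$ comes from an extremal problem for entire functions.

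\subsection*{Our contributions}
\begin{itemize}
\item We prove an a priori estimate with the exact Gevrey weight for every fast transition, however large its control (Proposition~\ref{apriori}).
\item We construct nonlinear transitions that attain the resulting bound up to a constant factor (Proposition~\ref{construct}).
\item We deduce the two-term law \eqref{law}, and the counterpart for short times of the tracking estimate of \cite{PBB}.
\end{itemize}

Section~\ref{prelim} contains the rescaling and the function spaces, and Section~\ref{extremal} treats the extremal problem. The obstruction is proved in Section~\ref{lack}. Section~\ref{constr} constructs the transitions and completes the proofs. Section~\ref{concl} contains further remarks, and four technical lemmas are proved in the Appendix.

\section{Notations and preliminaries}\label{prelim}
We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $R$ and on the parameters of \eqref{sys}, and $A\asymp B$ if $A\lesssim B\lesssim A$. The time $T$ is always small, and the number $N$ large, in terms of the same quantities. We put $\widehat g(\xi)=\int g(t)e^{-it\xi}dt$ and $D=-i\partial_t$.

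The reflection $x\mapsto1-x$ exchanges the two uncontrolled intervals and changes the sign of $\alpha$. We never use this sign, so we argue on $(0,b)$ only.

\subsection{Rescaling}
Let $u_0\in\mcS_R$, $h:=b/N$ and $\rho(x):=\exp(-\alpha\int_0^xu_0^\delta)$. To a function $u$ on $\R\times[0,b]$ we associate
\begin{equation}\label{scale}
Z(t,x):=h^{1/\delta}\big[\rho^{1/2}(u-u_0)\big](h^2t,hx),\qquad t\in\R,\quad 0\le x\le N.
\end{equation}
The factor $\rho^{1/2}$ removes the first-order term of the linearization at $u_0$. Hence $u$ solves \eqref{gbhe} with $u(t,0)=0$ if and only if
\begin{equation}\label{Zeq}
Z_{xx}=Z_t+\mcR,\qquad Z(t,0)=0,\qquad \mcR:=V(x)Z+P(x,Z,Z_x),
\end{equation}
where
\[
|V|\lesssim N^{-2},\qquad P(x,Z,W)=\sum_{j=2}^{2\delta+1}p_j(x)Z^j+\sum_{j=1}^{\delta}q_j(x)Z^jW.
\]
The rescaling gives $p_j$ the factor $h^{2-(j-1)/\delta}\le1$ and $q_j$ the factor $h^{1-j/\delta}\le1$. Since $u_0$ solves the stationary equation on $[0,b]$, the functions $V,p_j,q_j$ and all their derivatives are bounded independently of $N$. We write $\bZ(x):=(Z(\cdot,x),Z_x(\cdot,x))$ and
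\begin{equation}\label{flat}
y(t):=Z_x(t,0)=h^{1+1/\delta}\big(u_x(h^2t,0)-u_0'(0)\big).
\end{equation}

\subsection{Weighted norms}
Let $\mu(\xi):=\sqrt{i\xi}$ and $w_*(\xi):=\re\mu(\xi)=\sqrt{|\xi|/2}$. Put $\lambda:=2^{-9}$ and $\nu:=\lambda/8$. Fix a smooth even function $w$ with
\[
\max(\lambda,w_*)\le w\le\max(\lambda,w_*)+\lambda/4,\qquad w=w_*\ \text{ where }w_*\ge2\lambda.
\]
We also need bounded approximations of $w$. Let $\vartheta$ be smooth, concave and nondecreasing on $[0,\infty)$, with $\vartheta(s)=s$ for $s\le1$ and $\vartheta$ constant for $s\ge2$. Set $w_K:=K\vartheta(w/K)$ for $K\ge1$, and $w_\infty:=w$. Then $\lambda\le w_K\le w$, and $w_K',w_K''$ are bounded uniformly in $K$.

Choose an even $\varphi\in C_c^\infty(-\frac34,\frac34)$ whose translates $\varphi_k=\varphi(\cdot-k)$, $k\in\mathbb Z$, sum to $1$. For $v\in L^\infty(\R)$ and $r\ge0$, define
\[
\|v\|_{r,K}:=\sum_{k\in\mathbb Z}(1+|k|)\,\big\|(\varphi_ke^{rw_K})(D)v\big\|_{L^\infty},\qquad \|v\|_r:=\|v\|_{r,\infty}.
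\]
The norm of a pair is the sum of the norms. For a general symbol $\sigma$, the expression $\sigma(D)v$ means $\sum_k(\varphi_k\sigma)(D)v$.

\begin{lem}\label{norms}
The following estimates are uniform in $r,r',s\ge0$ and $1\le K\le\infty$.
\begin{itemize}
\item[(i)] $\|v\|_{W^{1,\infty}}\lesssim\|v\|_0\lesssim\|v\|_{W^{3,\infty}}$.
\item[(ii)] If $n:=\sigma e^{(r'-r)w_K}$ satisfies $|n|\le A$ and $|n'|\le AB$ with $B\ge1$, then $\|\sigma(D)v\|_{r',K}\lesssim A\sqrt B\,\|v\|_{r,K}$.
\item[(iii)] $\|v\|_{r,K}\lesssim e^{-\nu s}\|v\|_{r+s,K}$.
\item[(iv)] $\|v\tilde v\|_{r,K}\lesssim e^{-\nu r}\|v\|_{r,K}\|\tilde v\|_{r,K}$.
\end{itemize}
\end{lem}

Let $\sS(x)$ and $\sC(x)$ be the operators with the symbols $\mu^{-1}\sinh(x\mu)$ and $\cosh(x\mu)$, which are entire in $\xi$. Put $\sU(x):=(\sS(x),\sC(x))$.

\begin{lem}\label{propag}
\begin{itemize}
\item[(i)] For $x\ge0$, the symbols of $\sU(x)$ multiplied by $e^{-xw}$ are $O(1)$, with $\xi$-derivatives $O(1+x)$. Consequently $\|\sU(x)v\|_r\lesssim(1+x)^{1/2}\|v\|_{r+x}$.
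\item[(ii)] If $\|v\|_r<\infty$ and $v$ is constant on an open interval $I$, then $\sU(x)v$ is constant on $I$ for each $x\in[0,r]$.
\end{itemize}
\end{lem}

Both lemmas are proved in the Appendix. After applying $\varphi_k(D)$, the operator $\partial_t$ becomes bounded and \eqref{Zeq} becomes an ordinary differential equation in $x$. Thus, for bounded $\bZ$, \eqref{Zeq} and \eqref{flat} are equivalent to
\begin{equation}\label{volterra}
\bZ(x)=\sU(x)y+\int_0^x\sU(x-x')\mcR(x')\,dx',
\end{equation}
understood after applying each $\varphi_k(D)$.

\section{An Extremal Problem for Functions with Compact Support}\label{extremal}
During a transition, $y'$ has compact support, and its Fourier transform will be shown to decay like $e^{-Nw_*}$. This section determines how large $\int y'$ can then be.

Let $a:=2\kappa$, $E:=\{\xi\in\R:|\xi|\ge a\}$ and $\Omega:=\C\setminus E$. Using principal branches, define
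\begin{align*}
\Psi(\zeta)&:=-\kappa+\frac14\int_0^1\frac{\sqrt{a^2-s^2\zeta^2}-a}{s^{3/2}}\,ds,&&\zeta\in\Omega,\\
\theta(\zeta)&:=\frac{\sqrt\zeta}{4}\int_a^\zeta\frac{\sqrt{s^2-a^2}}{s^{3/2}}\,ds,&&\re\zeta>0,\quad \zeta\notin(0,a].
\end{align*}
Both functions are holomorphic and commute with complex conjugation. Moreover, $\Psi$ is even and $\Psi(0)=-\kappa$.

\begin{lem}\label{psi}
\begin{itemize}
\item[(i)] $\Psi(\zeta)=\mp i\zeta/2+O(1+|\zeta|^{1/2})$ for $\pm\im\zeta>0$.
\item[(ii)] $\Psi(\zeta)=-\sqrt{\zeta/2}\mp i\theta(\zeta)$ for $\re\zeta>0$, $\pm\im\zeta>0$. The function $\re\Psi$ extends continuously to $\C$ and equals $-w_*$ on $E$.
\item[(iii)] For $-a<\xi<a$, one has $\Psi(\xi)\le-\kappa$ and $-\Psi(\xi)-w_*(\xi)\gtrsim(a-|\xi|)^{3/2}$.
\item[(iv)] $(\theta+sw_*)''(\xi)\ge a^2/(6\xi^3)$ for $\xi>a$ and $-1\le s\le1$.
\item[(v)] $|\theta(\zeta)|\asymp\im\theta(\zeta)\asymp\min(r^{3/2},r)$ for $\zeta=a+re^{i\pi/4}$, $r>0$.
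\end{itemize}
\end{lem}

The proof is a computation, given in the Appendix. We first deduce the upper bound, by an argument of the same type as in \cite{DE}.

\begin{prop}\label{upper}
Let $d\ge0$, and let $g\in C_c^\infty(\R)$ be supported in an interval of length $N$. Then
\[
|\widehat g(0)|\le C_d\,e^{-\kappa N}\big\|e^{(N-d)w_*}\widehat g\big\|_{L^2(E)},
\]
where $C_d$ depends only on $d$.
\end{prop}

\begin{proof}
We may assume that the interval is centred at $0$, that $\widehat g(0)\neq0$, and that $\Phi:=e^{(N-d)w_*}\widehat g$ belongs to $L^2(E)$. The function $v:=\log|\widehat g|-N\re\Psi$ is upper semicontinuous on $\C$ and subharmonic in $\Omega$. By Lemma~\ref{psi}(i), $v(\zeta)\le C_{g,N}(1+|\zeta|^{1/2})$.

The map $\zeta(z)=2az/(1+z^2)$ sends the unit disc onto $\Omega$, and $|\zeta(re^{i\phi})|\le a/|\cos\phi|$. Since $|\cos\phi|^{-1/2}$ is integrable, the sub-mean value inequality and Fatou's lemma give
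\[
v(0)\le\frac1{2\pi}\int_0^{2\pi}v\Big(\frac a{\cos\phi}\Big)d\phi=\int_Ev\,p\,d\xi,\qquad p(\xi):=\frac{a}{\pi|\xi|\sqrt{\xi^2-a^2}}.
\]
On $E$ we have $v=\log|\Phi|+dw_*$. Jensen's inequality for the probability density $p$ gives $\int_Ep\log(|\Phi|^2/p)\le\log\|\Phi\|_{L^2(E)}^2$. Therefore
\[
\log|\widehat g(0)|+\kappa N\le\log\|\Phi\|_{L^2(E)}+\frac12\int_Ep\log p+d\int_Ew_*p.
\]
The last two integrals converge.
\end{proof}

For the converse we need an entire function that behaves like $e^{N\Psi}$, with no loss of a power of $N$. It is constructed in the Appendix.

\begin{lem}\label{entire}
For $N\ge1$ there is a real even $g\in C^\infty(\R)$, supported in $[-N/2,N/2]$, such that
\[
\widehat g(\xi)=\begin{cases}B(\xi)\,e^{N\Psi(\xi)},&|\xi|<a,\\ 2B(\xi)\,e^{-Nw_*(\xi)}\cos\big(N\theta(|\xi|)\big),&|\xi|>a.\end{cases}
\]
Here $B\asymp1$ and $\int_{a+N^{-1/2}}^\infty|B'|\lesssim1$, uniformly in $N$.
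\end{lem}

\begin{prop}\label{profile}
For $N\ge1$ there is a real $Y\in C^\infty(\R)$, equal to $0$ for $t\le0$ and to $1$ for $t\ge N+1$, such that
\[
\sup_{0\le x\le N}\|\sU(x)Y\|_{N-x}\lesssim N^{-1/2}e^{\kappa N}.
\]
\end{prop}

\begin{proof}
Take $g$ from Lemma~\ref{entire} and let $Y_0(t):=\int_{-\infty}^tg$. We claim that
\begin{equation}\label{box}
\big\|(\varphi_ke^{(N-x)w})(D)\,\sU(x)Y_0\big\|_{L^\infty}\lesssim(1+|k|)^{1/2}N^{-1/2},\qquad k\in\mathbb Z,\quad 0\le x\le N.
\end{equation}

Let $k=0$. By Lemma~\ref{psi}(iii), and since $w_*\ge\sqrt\kappa>\kappa$ on $E$, we have $\|Y_0\|_{L^\infty}\le N\|\widehat g\|_{L^1}\lesssim Ne^{-\kappa N}$. On the support of $\varphi_0$ we have $w\le\sqrt{3/8}<\kappa$. By Lemma~\ref{propag}(i) and \eqref{carlson} below, the left side of \eqref{box} is $O(N^{3/2}e^{-(\kappa-\sqrt{3/8})N})$, which is enough.

By conjugation, it remains to treat $k\ge1$. On the support of $\varphi_k$ we have $w=w_*$ and $\mu=(1+i)w_*$. The two components of the function in \eqref{box} are therefore
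\[
\int\varphi_k(\xi)\,n(\xi)\,\widehat g(\xi)e^{Nw_*(\xi)}\,e^{i(xw_*(\xi)+t\xi)}\,d\xi,\qquad
n=\frac{1-e^{-2x\mu}}{4\pi i\xi\mu}\quad\text{or}\quad n=\frac{1+e^{-2x\mu}}{4\pi i\xi}.
\]
Here $|n|+|n'|\lesssim1/k$, uniformly in $x$. By Lemma~\ref{psi}(iii), the range $\xi\le a+N^{-1/2}$ contributes $O(N^{-2/3}+N^{-1/2})$.

In the remaining range we expand the cosine. This gives two integrals with amplitude $\varphi_knB$ and phases $\phi=\pm N\theta+xw_*+t\xi$. By Lemma~\ref{psi}(iv), $|\phi''|\gtrsim Nk^{-3}$. Van der Corput's lemma \cite[Ch.~VIII, \S1]{St} states that, on any interval,
\[
\Big|\int e^{i\phi}A\Big|\le C\big(\inf|\phi''|\big)^{-1/2}\big(\|A\|_{L^\infty}+\|A'\|_{L^1}\big).
\]
It bounds both integrals by $Ck^{1/2}N^{-1/2}$, and \eqref{box} follows.

Fix a real $\psi\in C_c^\infty(-\frac12,\frac12)$ with $\int\psi=1$. Replacing $Y_0$ by $\psi*Y_0$ improves \eqref{box} by a factor $C(1+|k|)^{-3}$, so that $\|\sU(x)(\psi*Y_0)\|_{N-x}\lesssim N^{-1/2}$. Since $\widehat g(0)\asymp e^{-\kappa N}$, a translate of $\psi*Y_0/\widehat g(0)$ has the required properties.
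\end{proof}

\section{The Obstruction to Fast Transitions}\label{lack}
Throughout this section, $u$ is a transition from $u_0\in\mcS_R$ to $u_1\in\mcS$ in time $T$. We extend it by $u_0$ for $t<0$ and by $u_1$ for $t>T$. Then $u$ is a bounded solution of \eqref{gbhe} on $\R\times(0,b)$, and it is smooth on $\R\times[0,b)$ by local parabolic regularity. We define $Z$ by \eqref{scale} with
\[
N:=b^2/T,
\]
so that $Z_t=0$ for $t\notin[0,N]$. Put
\[
M(x):=\sup\{|Z(t,x')|:\ t\in\R,\ 0\le x'\le x+1\}.
\]
No constant below depends on the control.

\begin{lem}\label{rough}
For $0\le x\le N-3$,
\begin{equation}\label{KO}
\|\bZ(x)\|_0+\|Z_t(\cdot,x)\|_0\lesssim M(x)\lesssim(N-x)^{-1/\delta},
\end{equation}
and $x\mapsto\bZ(x)$ is continuous for $\|\cdot\|_0$. Moreover,
\begin{equation}\label{gauss}
M(0)\lesssim e^{-4\lambda N}M(N/2).
\end{equation}
\end{lem}

\begin{proof}
Let $W(x):=A(b-x)^{-1/\delta}$. The functions $W''$, $W^\delta W'$ and $W^{2\delta+1}$ are multiples of $(b-x)^{-2-1/\delta}$, with coefficients of order $A$, $A^{\delta+1}$ and $A^{2\delta+1}$. For large $A\ge R$, it follows that
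\[
W''+|\alpha|W^\delta W'\le\tfrac\beta2W^{2\delta+1}\le\min\{-F(W),F(-W)\}.
\]
Thus $W$ is a supersolution and $-W$ a subsolution. Comparison on $[0,b']$, with $b'$ close to $b$, gives $|u|\le W$. After rescaling, $|Z(t,x)|\lesssim(N-x)^{-1/\delta}$, which gives the second inequality in \eqref{KO}.

In particular, $Z$ is uniformly bounded for $x\le N-1$. The local $L^p$ and Schauder estimates, in the interior and at the Dirichlet boundary \cite[Ch.~IV]{LSU}, then bound all derivatives of $Z$ uniformly for $x\le N-2$. We may now read \eqref{Zeq} as a linear homogeneous equation with uniformly smooth coefficients. The same estimates bound each derivative of $Z$ at $(t,x)$ by $CM(x)$ when $x\le N-3$. Lemma~\ref{norms}(i) yields the first inequality in \eqref{KO} and the continuity.

On $[0,T]\times[0,b/2]$, the function $z=u-u_0$ solves $z_t=z_{xx}-\alpha u^\delta z_x+Qz$ with $|u|+|Q|\lesssim1$. It vanishes at $t=0$ and at $x=0$. For $s=b/(16T)$ and $T$ small, $e^{s(x-b/2)+2s^2t}$ is a supersolution of this linear equation. It is at most $e^{-N/128}$ for $x\le b/4$ and $t\le T$. Hence $|z|\le e^{-N/128}\sup_t|z(t,b/2)|$ for $x\le b/4$. Since $4\lambda=1/128$, this gives \eqref{gauss}.
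\end{proof}

The next estimate is the main step. It shows that every time frequency decays at least at its linear rate, starting from a bounded distance of $x=N$.

\begin{prop}\label{apriori}
There is $d_0\ge3$, depending only on $R$ and the parameters, with the following property. If $N$ is large, $X_*:=N-d_0$ and $M_*:=M(X_*)$, then
\begin{equation}\label{decay}
\|\bZ(x)\|_{X_*-x}\lesssim(1+X_*-x)^{1/2}M_*,\qquad 0\le x\le X_*,
\end{equation}
and
\begin{equation}\label{linear}
\|\sC(X_*)y\|_0\lesssim M_*.
\end{equation}
\end{prop}

\begin{proof}
Let $d_0\ge3$ and $N\ge2d_0$. The implicit constants in this proof do not depend on $d_0$, or on $K$ and $X$ below. Fix $1\le K<\infty$, and for $0\le X\le X_*$ set
\[
m(X):=\sup_{0\le x\le X}(1+X-x)^{-1/2}\|\bZ(x)\|_{X-x,K}.
\]
Since $w_K(D)$ is bounded for $\|\cdot\|_0$, Lemma~\ref{rough} shows that $m$ is finite and continuous, and that $m(0)\lesssim M_*$.

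Suppose that $m=m(X)\le1$, and write $d=X-x$. Lemma~\ref{norms}(iv) gives
\begin{equation}\label{source}
\|P(x,\bZ(x))\|_{d,K}\lesssim e^{-\nu d/2}m^2,\qquad \|V(x)Z(\cdot,x)\|_{d,K}\lesssim N^{-2}(1+d)^{1/2}m.
\end{equation}
Consequently
\[
I:=\int_0^X\|\mcR(x)\|_{X-x,K}\,dx\lesssim m^2+N^{-1/2}m.
\]
Choose $\chi\in C_c^\infty(\R)$ equal to $1$ where $w_*\le2\lambda$ and to $0$ where $w_*\ge3\lambda$. We estimate the low frequencies from $x=0$ and the high frequencies from $x=X$.

\emph{Low frequencies.} On the support of $\chi$ we have $w_K=w\le3\lambda$. Hence $m^\flat:=\sup_{x\le X}\|\chi(D)\bZ(x)\|_{X-x}$ is finite, and is unchanged if $w$ is replaced by $w_K$. By Lemmas~\ref{norms}(ii) and~\ref{rough},
\[
\|\chi(D)y\|_X\lesssim\sqrt N\,e^{3\lambda N}M(0)\lesssim\sqrt N\,e^{-\lambda N}M_*.
\]
We apply $\chi(D)$, which commutes with $V(x)$, to \eqref{volterra}. Lemma~\ref{propag}(i) and \eqref{source} give
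\[
m^\flat\lesssim Ne^{-\lambda N}M_*+\int_0^X(1+s)^{1/2}\big(N^{-2}m^\flat+e^{-\nu s/2}m^2\big)\,ds\lesssim M_*+N^{-1/2}m^\flat+m^2.
\]
For large $N$, this yields $m^\flat\lesssim M_*+m^2$.

\emph{High frequencies.} Let $\tilde\mu$ be a smooth symbol with $\re\tilde\mu=w$ everywhere and $\tilde\mu=\mu$ where $w_*\ge2\lambda$. By Lemma~\ref{norms}(ii), for $r,s\ge0$,
\begin{equation}\label{inward}
\|e^{-s\tilde\mu(D)}v\|_{r+s,K}\lesssim(1+s)^{1/2}\|v\|_{r,K},\qquad
\|e^{-s\tilde\mu(D)}v\|_{r,K}\lesssim e^{-\nu s}\|v\|_{r+s,K}.
\end{equation}
Put $A_\pm:=(1-\chi(D))(Z_x\pm\tilde\mu(D)Z)$ and $\mcR^\sharp:=(1-\chi(D))\mcR$. Then $\partial_xA_\pm=\pm\tilde\mu(D)A_\pm+\mcR^\sharp$, and the Dirichlet condition gives $A_-(0)=A_+(0)$. Hence
\begin{align*}
A_+(x)&=e^{-(X-x)\tilde\mu(D)}A_+(X)-\int_x^Xe^{-(x'-x)\tilde\mu(D)}\mcR^\sharp(x')\,dx',\\
A_-(x)&=e^{-x\tilde\mu(D)}A_+(0)+\int_0^xe^{-(x-x')\tilde\mu(D)}\mcR^\sharp(x')\,dx'.
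\end{align*}
The symbol $\tilde\mu/(1+i\xi)$ is bounded together with its derivative, so \eqref{KO} gives $\|A_+(X)\|_0\lesssim M_*$. The first inequality in \eqref{inward} now yields
\[
\|A_+(x)\|_{d,K}\lesssim(1+d)^{1/2}(M_*+I).
\]
The second yields the same bound for $A_-(x)$, because $e^{-\nu x}(1+X)^{1/2}\lesssim(1+d)^{1/2}$. Since $1/\tilde\mu$ is bounded together with its derivative, this bound also holds for $(1-\chi(D))\bZ(x)$.

\emph{Continuity argument.} We add the two parts and absorb the term $N^{-1/2}m$. There is then $C_0\ge1$ such that $m(0)\le C_0M_*$ and
\[
m(X)\le1\quad\Longrightarrow\quad m(X)\le C_0\big(M_*+m(X)^2\big).
\]
By \eqref{KO}, we can fix $d_0$ so that $8C_0^2M_*\le1$. Then $m$ starts below $1/(2C_0)$ and never takes this value. It therefore stays below it, and $m(X_*)\le2C_0M_*$. Letting $K\to\infty$ and using Fatou's lemma, we obtain \eqref{decay}.

Finally, \eqref{source} now holds with $K=\infty$, $X=X_*$ and $m=2C_0M_*\le1$. The second component of \eqref{volterra} gives
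\[
\|\sC(X_*)y\|_0\lesssim M_*+\int_0^{X_*}(1+s)^{1/2}\big(e^{-\nu s/2}+N^{-2}(1+s)^{1/2}\big)M_*\,ds\lesssim M_*.\qedhere
\]
\end{proof}

\begin{prop}\label{necessary}
For small $T$, every transition from $u_0\in\mcS_R$ to $u_1\in\mcS$ satisfies
\[
\eta_0e^{\kappa b^2/T}\lesssim T^{-\frac32-\frac1\delta}\qquad\text{and}\qquad
T\eta_0e^{\kappa b^2/T}\lesssim\sup_t\|u(t)-u_0\|_{H^1(0,b)}.
\]
\end{prop}

\begin{proof}
The function $g:=y'$ is smooth and supported in $[0,N]$, and $|\widehat g(0)|=h^{1+1/\delta}\eta_0$ by \eqref{flat}. Let $H:=\sC(X_*)y$. Since $\|y\|_{X_*}<\infty$ by \eqref{decay}, Lemma~\ref{propag}(ii) shows that $H'$ is also supported in $[0,N]$. By \eqref{linear}, $\|H'\|_{L^2}\lesssim\sqrt NM_*$.

The Fourier transform of $H'$ is $\cosh(X_*\mu)\widehat g$, and $|\cosh(X_*\mu)|\ge\sinh(X_*w_*)\gtrsim e^{X_*w_*}$ on $E$. Proposition~\ref{upper} with $d=d_0$ gives
\begin{equation}\label{key}
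h^{1+1/\delta}\eta_0\lesssim\sqrt N\,e^{-\kappa N}M_*.
\end{equation}
As $M_*\lesssim1$ and $h\asymp N^{-1}\asymp T$, the first assertion follows.

By \eqref{decay} and Lemma~\ref{norms}(i),(iii), there is a constant $d_1$ such that $|Z(t,x)|\le M_*/2$ for $x\le X_*-d_1$. Integrating $Z_x$ from $X_*-d_1$, we get
\[
M_*\le\tfrac12M_*+\sqrt{d_1+1}\,\sup_t\|Z_x(t,\cdot)\|_{L^2(0,N)}.
\]
Thus $M_*\lesssim h^{\frac12+\frac1\delta}\sup_t\|u(t)-u_0\|_{H^1(0,b)}$. Inserting this in \eqref{key} proves the second assertion.
\end{proof}

\section{Construction of Fast Transitions}\label{constr}
\subsection{The uncontrolled interval}

\begin{prop}\label{construct}
Let $u_0,u_1\in\mcS_R$. Suppose that $T$ and $\varepsilon:=T^{\frac32+\frac1\delta}\eta_0e^{\kappa b^2/T}$ are small enough, in terms of $R$ and the parameters. Then \eqref{gbhe} has a solution $u$ on $[0,T]\times[0,b]$, with $u,u_x,u_{xx},u_t$ bounded, such that $u(t,0)=0$, $u(0)=u_0$, $u(T)=u_1$ and
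\begin{equation}\label{size}
\sup_t\|u(t)-u_0\|_{H^1(0,b)}\lesssim T\eta_0e^{\kappa b^2/T}.
\end{equation}
\end{prop}

\begin{proof}
We now use \eqref{scale} with $N:=b^2/T+1$, so that $h^2(N+1)\le T$. With $Y$ from Proposition~\ref{profile}, let
\[
y:=h^{1+1/\delta}\big(u_1'(0)-u_0'(0)\big)Y.
\]
Let $\mathcal X$ consist of the pairs $\bZ=(Z,W)$ of bounded continuous real functions on $\R\times[0,N]$ that are independent of $t$ on each of $\{t\le0\}$ and $\{t\ge N+1\}$, and for which
\[
\|\bZ\|_{\mathcal X}:=\sup_{0\le x\le N}\|\bZ(x)\|_{N-x}<\infty.
\]
This norm dominates the supremum norm, so $\mathcal X$ is complete by Fatou's lemma.

Let $\mathcal F(\bZ)$ be the right side of \eqref{volterra}, with $\mcR=VZ+P(x,Z,W)$. By Proposition~\ref{profile}, $\|\mathcal F(0)\|_{\mathcal X}\lesssim\varepsilon$. On the ball of radius $\varrho\le1$, Lemmas~\ref{norms}(iv) and~\ref{propag}(i) show that $\mathcal F$ has Lipschitz constant at most
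\[
C\int_0^N(1+s)^{1/2}\big(N^{-2}+\varrho\,e^{-\nu s}\big)\,ds\lesssim N^{-1/2}+\varrho.
\]
The factor $1+|k|$ in the norm makes the series defining $\mathcal F(\bZ)$ converge uniformly, so $\mathcal F(\bZ)$ is continuous. It is real, and it is independent of $t$ on the two half-strips by Lemma~\ref{propag}(ii). Hence, for small $T$ and $\varepsilon$, $\mathcal F$ is a contraction of a small ball of $\mathcal X$. Its fixed point satisfies $\|\bZ\|_{\mathcal X}\lesssim\varepsilon$.

By \eqref{volterra}, $W=Z_x$ and $Z$ solves \eqref{Zeq} with $Z_x(\cdot,0)=y$. Lemma~\ref{norms}(i),(iii) gives
\begin{equation}\label{layer}
|Z|+|Z_x|+|Z_t|\lesssim\varepsilon e^{-\nu(N-x)},
\end{equation}
and then $Z_{xx}$ is bounded by the equation.

Define $u$ by \eqref{scale}. For $t\le0$ and for $t\ge T$, it is a stationary solution vanishing at $x=0$, with slope $u_0'(0)$ and $u_1'(0)$ respectively. By uniqueness for the ordinary differential equation, $u(0)=u_0$ and $u(T)=u_1$ on $[0,b]$. Finally, \eqref{layer} gives $\|u(t)-u_0\|_{H^1(0,b)}\lesssim h^{-\frac12-\frac1\delta}\varepsilon$, which is \eqref{size}.
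\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{main}]
Part (ii) follows from Proposition~\ref{necessary} and its analogue on $(c,1)$.

For (i), let $O:=(0,b)\cup(c,1)$. If $T_0$ and $C_1$ are small, Proposition~\ref{construct} and its analogue give a solution $u^O$ on $[0,T]\times O$. Fix a linear extension operator $\mathsf E$ that is bounded from $H^k(O)$ to $H^k(0,1)$ for $k=0,1,2$. With $\overline u(\tau):=(1-\tau)u_0+\tau u_1$, set
\begin{equation}\label{glue}
u(t):=\overline u(t/T)+\mathsf E\big(u^O(t)-\overline u(t/T)|_O\big).
\end{equation}
Then $u$ has the regularity of a transition, $u(0)=u_0$ and $u(T)=u_1$. The function $f:=u_t-u_{xx}+\alpha u^\delta u_x-F(u)$ belongs to $L^2$ and vanishes on $O$. Thus $u$ solves \eqref{sys}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{track}]
Along a direct path in $\mcS_R$, Gr\"onwall's inequality for the stationary equation gives $\|\overline u(\tau)-u_0\|_{H^1(0,b)}\lesssim\eta_0$. As $T\to0$, this is negligible compared with $T\eta_0e^{\kappa b^2/T}$. The same holds on $(c,1)$. The lower bound therefore follows from the second assertion of Proposition~\ref{necessary}. For the upper bound, use the given path in \eqref{glue} and apply \eqref{size}.
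\end{proof}

\begin{proof}[Proof of Corollary~\ref{time}]
A constant control keeps the system at $u_1$, so a transition in time $T$ yields one in every larger time. Put $p:=\frac32+\frac1\delta$ and $s:=\kappa/T$. For $\eta_j\ne0$, let
\[
L_j:=\log(1/\eta_j),\qquad \phi_j(s):=\ell_j^2s-p\log s,\qquad s_j:=(L_j+p\log L_j)/\ell_j^2.
\]
By Theorem~\ref{main}, there is $C$ such that, for large $s$, a transition exists if $\phi_j(s)\le L_j-C$ for all these $j$, and none exists if $\phi_j(s)\ge L_j+C$ for one of them. Now $\phi_j(s_j)=L_j+O(1)$, and $\phi_j'\ge\ell_j^2/2$ for large $s$. Hence, for a suitable constant $C'$, a transition exists for $s=\min_js_j-C'$ and none exists for $s=\min_js_j+C'$. This is \eqref{law}.
\end{proof}

\section{Concluding Remarks}\label{concl}
\subsection{Other Nonlinearities and Boundary Control}
We used only that $\alpha$ is real and that $F$ is a polynomial of degree $2\delta+1$ with negative leading coefficient. Moreover, Proposition~\ref{construct} and the first assertion of Proposition~\ref{necessary} concern only bounded solutions on the uncontrolled interval. They therefore apply to bounded Dirichlet controls of arbitrary size. For example, consider $y_t=y_{xx}-y^3$ on $(0,L)$, with $y(t,0)=0$ and a control at $x=L$, as in \cite{Co}. The minimal time from $0$ to the steady state with slope $\eta\to0^+$ at the origin satisfies
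\[
\kappa L^2/T_{\min}=\log(1/\eta)+\tfrac52\log\log(1/\eta)+O(1).
\]

\subsection{The Constant Term}
We do not determine whether the remainder in \eqref{law} converges when $u_0$ is fixed and one slope increases, or decreases, by $\eta\to0$. By \eqref{layer}, our transitions oscillate in a layer of width $O(T)$, with an amplitude that is a small multiple of $T^{-1/\delta}$. An exact constant would presumably require optimizing over large solutions in this layer, where diffusion, convection and absorption are all of the same order.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
Here we prove Lemmas~\ref{norms}, \ref{propag}, \ref{psi} and~\ref{entire}.

\begin{proof}[Proof of Lemma~\ref{norms}]
The Cauchy--Schwarz inequality and Plancherel's theorem give Carlson's inequality
\begin{equation}\label{carlson}
\|n(D)\|_{L^\infty\to L^\infty}\le\|\check n\|_{L^1}\lesssim\|n\|_{L^2}^{1/2}\|n'\|_{L^2}^{1/2}.
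\end{equation}
Let $\tilde\varphi\in C_c^\infty(-1,1)$ equal $1$ on $[-\frac34,\frac34]$, and put $\tilde\varphi_k=\tilde\varphi(\cdot-k)$. For (i), write $v=\sum_k\varphi_k(D)v$ and apply \eqref{carlson} to $\xi\tilde\varphi_k$ and to $(1+i\xi)^{-3}\varphi_k$. For (ii), apply it to $n\tilde\varphi_k$. Part (iii) is the case $n=e^{-sw_K}$, with $A=e^{-\lambda s}$ and $B\asymp1+s$.

For (iv), we first show that
\begin{equation}\label{gap}
w_K(\xi+\xi')\le w_K(\xi)+w_K(\xi')-\lambda/4.
\end{equation}
The square of $\max(\lambda,w_*)$ is subadditive, and $\sqrt{A^2+B^2}\le A+B-\frac12\min(A,B)$ for $A,B>0$. This proves \eqref{gap} for $K=\infty$. For finite $K$, the function $\vartheta_K:=K\vartheta(\cdot/K)$ is nondecreasing and concave, and $\vartheta_K(\lambda/4)=\lambda/4$. Hence $\vartheta_K(A+B-\lambda/4)\le\vartheta_K(A)+\vartheta_K(B)-\lambda/4$ for $A,B\ge\lambda/4$, and \eqref{gap} follows.

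Put $v_j:=(\varphi_je^{rw_K})(D)v$, and define $\tilde v_k$ from $\tilde v$ in the same way. Then
\[
(\varphi_le^{rw_K})(D)(v\tilde v)(t)=\sum_{j,k}\iint\check n_{jkl}(s,s')\,v_j(t-s)\,\tilde v_k(t-s')\,ds\,ds',
\]
where
\[
n_{jkl}(\xi,\xi')=\varphi_l(\xi+\xi')\tilde\varphi_j(\xi)\tilde\varphi_k(\xi')\,e^{r[w_K(\xi+\xi')-w_K(\xi)-w_K(\xi')]}.
\]
This symbol vanishes unless $|l-j-k|\le2$, in which case $1+|l|\lesssim(1+|j|)(1+|k|)$. By \eqref{gap},
\[
\|\check n_{jkl}\|_{L^1(\R^2)}\lesssim\|n_{jkl}\|_{H^2(\R^2)}\lesssim(1+r)^2e^{-\lambda r/4}\lesssim e^{-\nu r}.
\]
Summing over $j,k,l$ gives (iv).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{propag}]
(i) Where $w_*\ge\lambda/2$, the functions $1/\mu$ and $\mu'$ are bounded and $\re\mu\le w$, so the bounds on the symbols are immediate. Where $w_*\le\lambda/2$, we use
\[
\mu^{-1}\sinh(x\mu)=\int_0^x\cosh(s\mu)\,ds,\qquad \partial_\xi\cosh(x\mu)=\tfrac{ix}2\,\mu^{-1}\sinh(x\mu).
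\]
There the two symbols and their derivatives are $O((1+x)^3e^{\lambda x/2})$, while $e^{-xw}\le e^{-\lambda x}$. The estimate for $\sU(x)$ follows from Lemma~\ref{norms}(ii).

(ii) We may assume $r>0$. For complex $x$ in the square $|\re x|+|\im x|\le r$, we have $|\re(x\mu)|\le rw$. Hence the symbols of $\sU(x)$ multiplied by $e^{-rw}$ are bounded together with their $\xi$-derivatives, uniformly on this square. The series defining $\sU(x)v(t)$ thus converges uniformly there. Its sum is continuous in $x$, and holomorphic in the interior. The Taylor series at $x=0$ of its components are
\[
\sum_{n\ge0}\frac{x^{2n+1}}{(2n+1)!}v^{(n)}(t),\qquad\sum_{n\ge0}\frac{x^{2n}}{(2n)!}v^{(n)}(t).
\]
For $t\in I$, it follows that $\sU(x)v(t)=(xv(t),v(t))$ throughout the square.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{psi}]
For $\im z>0$, one has $|\sqrt{a^2-z^2}-a+iz|\lesssim\min(|z|,1)$. Taking $z=s\zeta$ and integrating against $s^{-3/2}ds$ gives (i).

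Write $\sqrt{1-z^2}=1-\sum_{n\ge1}\sigma_nz^{2n}$, where $\sigma_n>0$ and $\sigma_1=\frac12$. For $|z|\le1$, put
\[
A(z):=1+\frac12\int_0^1\frac{1-\sqrt{1-s^2z^2}}{s^{3/2}}\,ds=1+\sum_{n\ge1}\frac{\sigma_n}{4n-1}z^{2n}.
\]
An integration by parts and Euler's beta integral give
\[
A(1)=\int_0^1\sqrt{\frac{s}{1-s^2}}\,ds=\frac{(2\pi)^{3/2}}{\Gamma(1/4)^2}=\kappa^{-1/2}.
\]
Since $\Psi(\zeta)=-\kappa A(\zeta/a)$ for $|\zeta|<a$, we obtain $\Psi\le-\kappa$ on $(-a,a)$, and $\Psi(\zeta)\to-\sqrt{a/2}$ as $\zeta\to a$. The series also gives $2\zeta\Psi'-\Psi=\frac12\sqrt{a^2-\zeta^2}$ near $0$, and hence in $\Omega$. Equivalently,
\[
\big(\zeta^{-1/2}\Psi\big)'=\tfrac14\zeta^{-3/2}\sqrt{a^2-\zeta^2}.
\]
We integrate this from $a$. For $\re\zeta>0$ and $\pm\im\zeta>0$, we have $\sqrt{a^2-\zeta^2}=\mp i\sqrt{\zeta^2-a^2}$, which gives (ii). For $0<\xi<a$, we get
\[
-\Psi(\xi)-w_*(\xi)=\frac{\sqrt\xi}4\int_\xi^as^{-3/2}\sqrt{a^2-s^2}\,ds.
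\]
This is positive, tends to $\kappa$ at $0$, and is of order $(a-\xi)^{3/2}$ at $a$. This proves (iii).

On $[a,\infty)$, both $\theta+w_*$ and $\frac\xi2A(a/\xi)$ solve $2\xi\Theta'-\Theta=\frac12\sqrt{\xi^2-a^2}$ with $\Theta(a)=\sqrt\kappa$. They therefore coincide. Differentiating the series for $A$ gives $(\theta+w_*)''\ge a^2/(6\xi^3)$. Since $w_*''<0$, (iv) follows.

For (v), integrate along the ray $s=a+r'e^{i\pi/4}$, $0<r'<r$. On it, $0\le\arg(s+a)\le\arg s\le\arg\zeta\le\pi/4$. Hence the argument of $\zeta^{1/2}s^{-3/2}\sqrt{s^2-a^2}\,e^{i\pi/4}$, which equals
\[
\tfrac12\arg\zeta-\tfrac32\arg s+\tfrac12\arg(s+a)+\tfrac{3\pi}8,
\]
lies in $[\pi/8,\pi/2]$. Its modulus is comparable to $(1+r)^{1/2}(r')^{1/2}/(1+r')$. Integration in $r'$ gives (v).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{entire}]
We use a scalar version of the opening of lenses of Deift and Zhou \cite{DZ}. Let $\Sigma:=\{|\arg(\zeta-a)|<\pi/4\}$. Define
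\[
G_0(\zeta):=e^{N\Psi(\zeta)}\quad(\pm\zeta\notin\overline\Sigma),\qquad
G_0(\pm\zeta):=2e^{-N\sqrt{\zeta/2}}\cos\big(N\theta(\zeta)\big)\quad(\zeta\in\Sigma).
\]
By Lemma~\ref{psi}(ii), the quotient of the inner and outer boundary values of $G_0$ on $\partial\Sigma$ is $e^L$, where
\[
L(s):=\log\big(1+e^{\pm2iN\theta(s)}\big),\qquad \pm\im s\ge0.
\]
We have $L(\bar s)=\overline{L(s)}$ and $L(a)=\log2$. By Lemma~\ref{psi}(v), the quantity $1+e^{\pm2iN\theta}$ stays away from $0$, and $L$ is Lipschitz on $\partial\Sigma$. With $r=|s-a|$ and $\varrho:=N^{-2/3}$, the same lemma gives
\begin{equation}\label{Lbound}
|L(s)|\lesssim e^{-r/(C\varrho)},\qquad |L(s)-\log2|\lesssim r/\varrho\quad\text{for }r\le\varrho.
\end{equation}

Orient $\partial\Sigma$ with $\Sigma$ on its left, and put
\[
J(\zeta):=\frac1{2\pi i}\int_{\partial\Sigma}\frac{L(s)}{s-\zeta}\,ds,\qquad B(\zeta):=e^{-J(\zeta)-J(-\zeta)},\qquad G:=BG_0.
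\]
The density $L$ is Lipschitz and integrable. By the Plemelj--Privalov theorem \cite{Mu}, $J$ is bounded for fixed $N$, is continuous up to each side of $\partial\Sigma$, and has jump $L$. Thus $G$ is continuous across $\pm\partial\Sigma$, and so it is entire. It is even, and by Lemma~\ref{psi}(i),(ii) it has exponential type at most $N/2$.

For real $\xi\ne a$, the symmetry of $L$ gives
\[
J(\xi)=-\frac1\pi\im\int_a^{a+e^{i\pi/4}\infty}\frac{L(s)}{s-\xi}\,ds,
\]
and $|s-\xi|\gtrsim r+|\xi-a|$ on the ray. On the part $r\le\varrho$, write $L=\log2+(L-\log2)$. The constant contributes a bounded amount, because $\im\int ds/(s-\xi)$ is the angle subtended at $\xi$ by a segment. The remaining contributions are bounded by \eqref{Lbound}. Hence, uniformly in $N$,
\[
|J(\xi)|\lesssim1,\qquad |J'(\xi)|\lesssim\frac{\|L\|_{L^1}}{|\xi-a|^2}\lesssim\frac{\varrho}{|\xi-a|^2}.
\]
These estimates give the stated properties of $B$. In particular, $G$ is real on $\R$ and decays there faster than any power. By the Paley--Wiener theorem, $G=\widehat g$ for a smooth real even function $g$ supported in $[-N/2,N/2]$.
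\end{proof}

\end{document}
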